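# Reusable Information Bases in Dynamic Robust Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

An information basis is a set of matrices whose span replaces the full space of affine policies in dynamic robust optimization. One matrix always suffices for a single instance, so we ask how large a basis must be when it is chosen before the uncertainty set. We answer this question for covering problems with $n$ uncertain demands, $m$ resources, nonnegative data, and down-closed convex uncertainty sets. Performance is measured by the worst-case cost ratio to the optimal affine policy. For $1\le d\le n$ and $m\ge 2n$, the best ratio that $d$ matrices can guarantee is $\Theta(\sqrt{n-d+1})$, whereas $d$ free matrix entries guarantee only $\Theta(n-d+1)$. An explicit basis of at most $n$ matrices achieves ratio $2$. Further progress is slow. For a fixed number of stages and $m,n\to\infty$ with $\log m=o(n)$, the best ratio obtainable with a fixed fraction $\delta>0$ of all $mn$ dimensions is $2-\Theta(\delta)$. Our lower bounds for general bases allow arbitrary dense, signed matrices and use no complexity assumptions.

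**Keywords:** robust optimization, affine policy, information basis, covering problem, Lewis weights

## 1 Introduction

In dynamic robust optimization, decisions are made in stages while uncertain parameters are gradually revealed. A standard class of such problems, which includes capacity planning and fractional set cover, asks for resources $y\in\mathbb R^m_+$ that cover an uncertain demand $b+\xi\in\mathbb R^n_+$:

$$\min_{y(\cdot)}\ \max_{\xi\in\Xi}\ \langle c,\xi\rangle+\langle a,y(\xi)\rangle\qquad\text{s.t.}\quad Ay(\xi)\ge b+\xi,\quad y(\xi)\ge0,\quad\forall \xi\in\Xi. \tag{1}$$

All data are nonnegative, and each decision depends only on the parameters it has observed. The usual approximation restricts (1) to affine policies [1],

$$y(\xi)=p_0+P\xi. \tag{2}$$

The slope $P$ has up to $mn$ free entries, which is prohibitive for large systems. Wei and Zhang [10] therefore restrict $P$ to the span of a few matrices $T_1,\dots,T_d$, called an *information basis*. They construct such a basis iteratively for a given instance, and they interpret it as a set of principal components of the policy space.

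For a single instance, the optimal slope is itself an exact basis of size one. The size of a basis becomes a property of the system only when the basis is reused. The natural case is a change of $\Xi$. The matrix $A$ and the prices $a$ describe the system, while the uncertainty set is a modeling choice that is revised with every new forecast or risk attitude. This leads to our question: *how well can $d$ matrices perform if they must serve every uncertainty set?*

For down-closed convex uncertainty sets, and in the worst case over systems, the answer is as follows. Theorem 1 gives the precise parameter ranges.

> *The ratio to the optimal affine policy is of order $\sqrt n$ with one matrix, and is still of that order with $n/2$ matrices. It falls to $2$ with $n$ matrices. In large systems, improving $2$ to $2-\varepsilon$ takes $\Theta(\varepsilon mn)$ matrices.*

### 1.1 Small Families of Affine Policies

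#### 1.1.1 Entry-wise Sparsity

Lu and Sturt [8] prove that production-inventory problems with box uncertainty have sparse optimal affine policies. The positions of the nonzero entries depend on the instance.

For two-stage covering, Bertsimas and Goyal [2] show that the worst-case gap between affine and fully adjustable policies is $\Theta(\sqrt n)$. The work closest to ours is by El Housni and Goyal [5], who introduce affine policies that serve each demand with its cheapest recourse resource. For budget sets they prove an $O(\log m/\log\log m)$ guarantee, and they observe a small gap to the optimal affine policy in experiments. El Housni, Foussoul, and Goyal [4] give a compact linear program that yields an affine policy with guarantee $O\big(\frac{\log m}{\log\log m}\frac{\log s}{\log\log s}\big)$ for packing sets with $s$ constraints.

The matrices in Section 3.1 are those of [5], adapted to general information filters. The guarantees in [4, 5] hold against the fully adjustable optimum, which is a stronger benchmark than ours, and they allow more general first stages. However, the bounds they imply against the optimal affine policy grow with $m$ and $s$. We show that this loss is at most $2$ for every down-closed convex set.

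#### 1.1.2 General Subspaces

The analysis in [10] concerns bases built for a known uncertainty set, so our lower bounds do not address its convergence claims. Subspaces shared by many instances have been studied in linear programming. Sakaue and Oki [9] learn them from samples, and Ye and Bennouna [11] study the subspace spanned by differences of optimal solutions as the costs vary. To our knowledge, the trade-off between dimension and approximation ratio has not been determined for shared subspaces of affine policies.

Committing to a structure before the demand is known is also the theme of universal set cover, where Jia et al. [6] obtain a ratio of order $\sqrt n$ up to logarithmic factors. The case $d=1$ of our result is analogous.

### 1.2 Contributions

All results concern Problem (1) with down-closed convex uncertainty sets, and all lower bounds are worst-case over systems.

- We show that at most $n$ matrices, found in one pass over the data, achieve ratio $2$ for all uncertainty sets simultaneously. This holds under every information filter.
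- For $1\le d\le n$ and $m\ge 2n$, we determine the optimal ratio up to constants (Part 1). It is $\Theta(\sqrt{n-d+1})$ for general bases and $\Theta(n-d+1)$ for entry-wise ones. This quantifies the difference between the two notions of sparsity in [10].
- For a fixed number of stages and $m,n\to\infty$ with $\log m=o(n)$, we show that $\delta mn$ matrices have optimal ratio $2-\Theta(\delta)$ (Part 2). The lower bound is the main technical result. It extracts a hard uncertainty set from the Lewis weights of the given basis.

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 treat bases with at most $n$ and more than $n$ matrices, respectively. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $e_i$ for a unit vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $E_{ji}=e_je_i^\intercal$ for a unit matrix. For a scalar, vector, or matrix $X$, the entry-wise positive and negative parts are $X^+$ and $X^-$, so that $X=X^+-X^-$. A set $\Xi\subseteq\mathbb R^n_+$ is *down-closed* if $0\le\xi'\le\xi$ and $\xi\in\Xi$ imply $\xi'\in\Xi$. Budget sets and their intersections are examples.

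### 2.2 Problem Setting

We divide the data of (1) into a fixed part and a varying part.

**Definition 1** (System and Environment)**.** A *system* $(A,a,F)$ consists of a matrix $A\in\mathbb R_+^{n\times m}$ without zero rows, a price vector $a>0$, and an information filter $F\in\{0,1\}^{m\times n}$. Resource $j$ *observes* demand $i$ if $F_{ji}=1$. The filtered space is
$$\mathcal F=\{P\in\mathbb R^{m\times n}\mid P_{ji}=0\text{ whenever }F_{ji}=0\}.$$
An *environment* $\mathcal E=(\Xi,b,c)$ consists of a nonempty, compact, convex, down-closed set $\Xi\subseteq\mathbb R^n_+$ and vectors $b,c\in\mathbb R^n_+$.

In a problem with $\tau$ stages, both the time-dependent filter and the Markovian filter of [10] have at most $\tau$ distinct rows.

### 2.3 Reusable Information Bases

An information basis $T$ is a finite subset of $\mathcal F$. Only its span matters, so we do not insist on linear independence. We call $T$ *entry-wise* if it consists of unit matrices.

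Let $z_T(\mathcal E)$ be the optimal value of (1) over policies (2) with $p_0$ free and $P\in\operatorname{span}T$. Let $z_{\mathcal F}(\mathcal E)$ be the optimal value with $P\in\mathcal F$. Both are finite, because a large constant policy is feasible.

**Definition 2** (Reuse Ratio)**.** The *reuse ratio* of a basis $T$ is
$$\rho(T)=\sup_{\mathcal E:\ z_{\mathcal F}(\mathcal E)>0}\ \frac{z_T(\mathcal E)}{z_{\mathcal F}(\mathcal E)}.$$
Fix $\tau\ge2$. We define
$$\rho(n,m,d)=\sup_{(A,a,F)}\ \inf_{|T|\le d}\ \rho(T),$$
where the supremum is over systems with $n$ demands, $m$ resources, and at most $\tau$ distinct rows in $F$. Restricting the infimum to entry-wise bases defines $\rho_{\rm ent}(n,m,d)$.

Thus the basis may depend on the system in any way. The intercept and the coefficients of the basis matrices are optimized anew in each environment.

**Theorem 1.** *Fix $\tau\ge2$.*

*(i) If $1\le d\le n$ and $m\ge2n$, then*
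$$\max\Big\{1,\tfrac16\sqrt{n-d}\Big\}\le\rho(n,m,d)\le2+\sqrt{n-d+1},$$
$$\max\{1,n-d\}\le\rho_{\rm ent}(n,m,d)\le n-d+2.$$

*(ii) If $d\ge n$, then $\rho(n,m,d)\le\rho_{\rm ent}(n,m,d)\le2$.*

*(iii) Let $m,n\to\infty$ with $\log m=o(n)$, $d\ge n$, and $d/(mn)\to\delta\in[0,1]$. Then*
$$2-4\delta\le\frac{2}{1+2\delta}\le\liminf\rho(n,m,d)\le\limsup\rho(n,m,d)\le2-\frac\delta3.$$

Statement (ii) follows from Theorem 2. Statement (i) follows from Theorems 3 and 4 and Proposition 1, and statement (iii) from Theorems 2, 5, and 6.

*Remark 1.* Some structure is necessary for any positive result. In the general linear model of [10], let $\xi=(\xi',\xi'')$, let $y$ observe only $\xi'$, and impose $y=\xi''$. For $\Xi=\{(\xi',P^\star\xi')\mid\|\xi'\|_\infty\le1\}$, the only feasible slope is $P^\star$. Since $P^\star$ is arbitrary, no proper subspace of $\mathcal F$ even preserves feasibility for all uncertainty sets.

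### 2.4 Structure of Feasible Affine Policies

Let $I$ be the set of demands $i$ such that $A_{ij}>0$ for some resource $j$ observing $i$. Changing the units of resources and demands permutes the environments and rescales the rows and columns of slopes. It therefore leaves the quantities in Definition 2 unchanged. Hence we assume throughout that

$$a=\mathbf 1,\qquad \max_{j:\,F_{ji}=1}A_{ij}=1\quad\forall i\in I. \tag{3}$$

In these units, a feasible policy with worst-case cost $z$ satisfies $\|y(\xi)\|_1\le z$ on $\Xi$. We write $\bar\xi_i=\max_{\xi\in\Xi}\xi_i$.

**Lemma 1.** *Let $y(\xi)=p_0+P\xi$ with $P\in\mathcal F$ be feasible with worst-case cost $z$, and put $\lambda_i=(AP)_{ii}$. For every $\xi\in\Xi$ and $i\in[n]$:*

*(a) $\|P^-\xi\|_1\le\|p_0\|_1\le z$ and $\langle c,\xi\rangle+\|P^+\xi\|_1\le z$.*

*(b) $\langle c,\xi\rangle+\langle\lambda^+,\xi\rangle\le z$, and $\lambda_i=0$ if $i\notin I$.*

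*(c) $(Ap_0)_i\ge b_i+\bar\xi_i(1-\lambda_i)^+$. Consequently, $(Ap_0)_i+\lambda_i^+\xi_i\ge b_i+\xi_i$.*

*Proof.* The scenario $0\in\Xi$ gives $p_0\ge0$ and $\|p_0\|_1\le z$. Fix $j$, and obtain $\xi'\in\Xi$ from $\xi$ by zeroing the coordinates $i$ with $P_{ji}\ge0$. Then $0\le y_j(\xi')=(p_0-P^-\xi)_j$. Hence

$$P^-\xi\le p_0, \tag{4}$$

and therefore $P^+\xi\le y(\xi)$. This proves (a).

By (3), we have $\lambda_i^+\le(AP^+)_{ii}\le\|P^+e_i\|_1$, so the inequality in (b) follows from (a). If $i\notin I$, then $A_{ij}P_{ji}=0$ for all $j$.

For (c), evaluate constraint $i$ at the scenarios $0$ and $\bar\xi_ie_i$. The consequence follows from $(1-\lambda_i)^++\lambda_i^+\ge1$. □

We think of $p_0$ as a planned stock, of $P^+\xi$ as additional purchases, and of $P^-\xi$ as released stock.

## 3 Part 1: Bases with at Most $n$ Matrices

### 3.1 One Matrix per Demand

The following construction, taken from [5], assigns each demand to the cheapest resource that observes it.

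> **Algorithm 1:** Cheapest-Resource Basis.
>
> **Data:** System $(A,a,F)$
>
> **for** $i\in I$ **do** choose $j(i)\in\arg\max\{A_{ij}/a_j\mid F_{ji}=1\}$ and set $T_i\leftarrow E_{j(i),i}$;
>
> **return** $\{T_i\}_{i\in I}$

Under (3), we have $A_{i,j(i)}=1$.

**Theorem 2.** *For every system, the basis returned by Algorithm 1 has reuse ratio at most $2$.*

*Proof.* Take any environment and any policy as in Lemma 1. Define
$$y'(\xi)=p_0+\sum_{i\in I}\lambda_i^+T_i\xi.$$
This policy is nonnegative, and it covers all demands by Lemma 1(c). Its cost in scenario $\xi$ is $\|p_0\|_1+\langle c,\xi\rangle+\langle\lambda^+,\xi\rangle$, which is at most $2z$ by (a) and (b). □

In particular, any smaller filter that retains the entries $(j(i),i)$ loses at most a factor of $2$. For example, the Markovian filter does so if no demand can be served after the first stage that observes it.

*Example 1.* Let $n=m+1$, let every resource observe every demand, and take $b=c=0$. Use the constraints $y_i\ge\xi_i$ for $i\le m$ and $\sum_jy_j\ge\xi_n$, with
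$$\Xi=\Big\{\xi\ge0\ \Big|\ \sum_{i\le m}\xi_i\le1,\ \xi_n\le1\Big\}.$$
The policy $y_j=\xi_j+(1-\sum_{i\le m}\xi_i)/m$ has cost $1$. Now take a feasible policy induced by Algorithm 1, and let $i$ minimize $y_i(e_n)$. Moving from $e_n$ to $e_n+e_i$ changes only $y_i$, which must then be at least $1$. The other coordinates sum to at least $1-1/m$. The cost is therefore at least $2-1/m$.

The loss arises because a purchase can make planned stock redundant, and this basis cannot release that stock. Section 4 determines how many dimensions it takes to reduce the loss.

### 3.2 Merging Demands

A general basis can combine many of the matrices $T_i$ into one. We choose the combination by a Euclidean projection that does not involve $\Xi$.

**Theorem 3.** *For every system and $1\le d\le n$, there is a basis of at most $d$ matrices with reuse ratio at most $2+\sqrt{n-d+1}$.*

*Proof.* If $|I|\le d$, apply Theorem 2. Otherwise choose $R\subseteq I$ of size $r=|I|-d+1$, put $\sigma=\sqrt r/2$, and define
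$$\mathcal U=\Big\{u\in\mathbb R^R_+\ \Big|\ \sum_{i\in R}u_iA_{ij}\le1\ \ \forall j\in[m]\Big\}.$$
Let $\mu$ be the Euclidean projection of $\mathbf 1\in\mathbb R^R$ onto $\sigma\mathcal U$. Since $\mathcal U$ is down-closed, $0\le\mu\le\mathbf 1$. The optimality condition of the projection gives
$$\sigma\langle\mathbf 1-\mu,u\rangle\le\langle\mathbf 1-\mu,\mu\rangle\le r/4=\sigma^2,\qquad\forall u\in\mathcal U.$$
By linear programming duality, there is $q\in\mathbb R^m_+$ with $\|q\|_1\le\sigma$ and $(Aq)_i\ge1-\mu_i$ for all $i\in R$.

The basis consists of $T_0=\sum_{i\in R}\mu_iT_i$ and the $d-1$ matrices $T_i$ with $i\in I\setminus R$. Given an environment and a policy as in Lemma 1, define the nonnegative policy
$$y'(\xi)=p_0+zq+T_0\xi+\sum_{i\in I\setminus R}\lambda_i^+T_i\xi.$$
Demands outside $R$ are covered by Lemma 1(c). For $i\in R$, Lemma 1(b) gives $\lambda_i^+\bar\xi_i\le z$, so (c) gives $(Ap_0)_i\ge b_i+(\bar\xi_i-z)^+$. Thus
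$$(Ay'(\xi))_i\ge b_i+(\bar\xi_i-z)^++(1-\mu_i)z+\mu_i\xi_i\ge b_i+\xi_i.$$
For the cost, feasibility of $y$ and $\mu\in\sigma\mathcal U$ imply
$$\|T_0\xi\|_1=\sum_{i\in R}\mu_i\xi_i\le\sum_{i\in R}\mu_i(Ay(\xi))_i\le\sigma\|y(\xi)\|_1\le\sigma z.$$
The term $zq$ costs at most $\sigma z$. The remaining terms, including $\langle c,\xi\rangle$, cost at most $2z$ as in Theorem 2. The total is at most $(2+\sqrt r)z$. □

### 3.3 The Square Root Is Optimal

With fewer than $n$ matrices, the numbers $\lambda_i$ satisfy a linear relation. We build an uncertainty set from its coefficients.

**Theorem 4.** *For $d<n$ and $m\ge2n$, there is a two-stage system in which every basis of at most $d$ matrices has reuse ratio at least $\sqrt{n-d}/6$.*

*Proof.* Put $r=n-d$, and consider the constraints
$$\sqrt r\,y_i+y_{n+i}\ge\xi_i,\qquad i\in[n].$$
The first $n$ resources observe nothing, and the others observe everything. Resources beyond the first $2n$ have zero columns in $A$.

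Let $|T|\le d$. The subspace $\Lambda=\{\operatorname{diag}(AP)\mid P\in\operatorname{span}T\}\subseteq\mathbb R^n$ has $\dim\Lambda^\perp\ge r$. Let $w$ be a vertex of the polytope $\Lambda^\perp\cap[-1,1]^n$. At least $r$ of its coordinates equal $\pm1$. Replacing $w$ by $-w$ if necessary, we may assume
$$W:=\|w^+\|_1\ge\|w^-\|_1,\qquad\text{so that}\qquad W\ge r/2.$$
Take $b=c=0$ and
$$\Xi=\Big\{\xi\ge0\ \Big|\ \sum_{i:\,w_i>0}\xi_i\le1,\quad \xi_i\le\frac{\sqrt r}{W}w_i^-\ \text{ whenever }w_i\le0\Big\}.$$
Buying $y_i=w_i^-/W$ in the first stage, and $y_{n+i}=\xi_i$ for $w_i>0$ in the second, shows that $z_{\mathcal F}\le2$.

Now take a feasible policy with $P\in\operatorname{span}T$ and cost $z$. Since $\bar\xi_i=1$ whenever $w_i>0$, Lemma 1(c) gives
$$\langle w^+,\mathbf 1-\lambda\rangle\le\|Ap_0\|_1\le\sqrt r\,z.$$
Lemma 1(b) at the scenario $(\sqrt r/W)w^-$ gives $\langle w^-,\lambda\rangle\le Wz/\sqrt r$. Because $\langle w,\lambda\rangle=0$, we obtain
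$$W=\langle w^+,\mathbf 1-\lambda\rangle+\langle w^-,\lambda\rangle\le\sqrt r\,z+\frac{Wz}{\sqrt r}\le\frac{3Wz}{\sqrt r}.$$
Hence $z\ge\sqrt r/3$. □

Entry-wise bases cannot merge demands, and their optimal ratio is quadratically larger.

**Proposition 1.** *If $0\le d\le n\le m$, then $n-d\le\rho_{\rm ent}(n,m,d)\le n-d+2$.*

*Proof.* For the upper bound, keep $\min\{d,|I|\}$ of the matrices $T_i$, and let $R\subseteq I$ index the others. Repeat the proof of Theorem 3 with $\mu=0$ and $q=\sum_{i\in R}e_{j(i)}$. The cost is at most $(2+|R|)z$, and $|R|\le n-d$.

For the lower bound, assume $d<n$ and use the constraints $y_i\ge\xi_i$ with full observation. An entry-wise basis of size at most $d$ omits $E_{ii}$ for all $i$ in some set $R$ of size $n-d$. Let $\Xi=\operatorname{conv}(\{0\}\cup\{e_i\}_{i\in R})$ and $b=c=0$. Then $z_{\mathcal F}=1$. Under the basis, $\lambda_i=0$ for $i\in R$, so Lemma 1(c) forces $\|p_0\|_1\ge n-d$. □

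## 4 Part 2: Improving on the Factor Two

### 4.1 Grouping Resources

We first show that about $2mn/g$ matrices reduce the ratio by about $1/g$. The idea is to buy and release resources in groups of size $g$. Purchases and releases need different groupings.

**Theorem 5.** *Suppose $F$ has at most $\tau$ distinct rows. For all integers $g,L\ge1$, there is a basis of at most $n(2m/g+\tau+L+1)$ matrices with reuse ratio at most $2-1/g+1/L$.*

*Proof.* Partition $[m]$ into at most $m/g+\tau$ *release groups* of size at most $g$, so that members of a group have equal rows in $F$.

For each demand $i$, let $O_i$ be the set of resources observing it. By (3), $A_{ij}\in[0,1]$ for $j\in O_i$. Divide $[0,1]$ into $L$ intervals of equal length. Partition $O_i$ into at most $m/g+L$ *purchase groups* of size at most $g$, so that the values $A_{ij}$ within a group lie in one interval.

The basis contains the matrices $T_i$ of Algorithm 1. It also contains $\mathbf 1_\Gamma e_i^\intercal$ whenever $\Gamma$ is a purchase group of $i$ or a release group contained in $O_i$. Its size is within the stated bound.

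Let $S$ be the matrix that averages a vector over each release group. Let $S_i$ average over the purchase groups of $i$. On a nonnegative vector (supported on $O_i$ in the case of $S_i$), averaging preserves the sum and retains at least a fraction $1/g$ of every coordinate.

Given a policy as in Lemma 1, define $Q$ column by column as
$$Qe_i=S_iP^+e_i+\tfrac1L\|P^+e_i\|_1\,e_{j(i)},$$
omitting the second term if $i\notin I$. Averaging changes the coverage of demand $i$ by at most $1/L$ per unit purchased, and the second term compensates for this. For $i\notin I$, that coverage is zero both before and after averaging. Therefore

$$Q\ge\tfrac1gP^+,\qquad(AQ)_{ii}\ge(AP^+)_{ii}\ge\lambda_i^+,\qquad\|Q\xi\|_1\le\big(1+\tfrac1L\big)\|P^+\xi\|_1. \tag{5}$$

Consider the policy
$$y'(\xi)=\big(1-\tfrac1g\big)p_0+S(p_0-P^-\xi)+Q\xi.$$
Its slope $Q-SP^-$ lies in the span of the basis. By (4), the vector $p_0-P^-\xi$ is nonnegative, so
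$$y'(\xi)\ge\tfrac1g\,y(\xi)+\big(1-\tfrac1g\big)p_0+\big(Q-\tfrac1gP^+\big)\xi\ge0.$$
Multiply by row $i$ of $A$, and keep only the coefficient of $\xi_i$ in the last term. By (5) and Lemma 1(c),
$$(Ay'(\xi))_i\ge\tfrac1g(b_i+\xi_i)+\big(1-\tfrac1g\big)\big((Ap_0)_i+\lambda_i^+\xi_i\big)\ge b_i+\xi_i.$$
Finally, (5) and Lemma 1(a) give
$$\begin{aligned}\langle c,\xi\rangle+\|y'(\xi)\|_1&\le\langle c,\xi\rangle+\|y(\xi)\|_1+\big(1-\tfrac1g\big)\|p_0\|_1+\tfrac1L\|P^+\xi\|_1\\&\le\big(2-\tfrac1g+\tfrac1L\big)z.\end{aligned}$$
This proves the claim. □

To obtain the upper bound in Theorem 1(iii) for $\delta>0$, take $g=\lfloor2/\delta\rfloor+1$ and $L=\lceil\sqrt m\rceil$. Since $2/g<\delta$, the basis eventually has at most $d$ matrices. Moreover, $1/g\ge\delta/3$ and $1/L\to0$. For $\delta=0$, use Theorem 2.

### 4.2 Weights of an Information Basis

The matching lower bound must handle dense bases, in which every entry of the slope can be nonzero. We therefore need a measure of how freely a subspace can move each entry. Lewis weights [3, 7] provide one. The next lemma is Lewis's determinant argument with a floor imposed on the weights.

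**Lemma 2.** *Let $\Omega$ be a finite set, let $\mathcal V\subseteq\mathbb R^\Omega$ be a subspace of dimension at most $d$, and let $\eta>0$. There are weights $w_f\ge\eta$ for $f\in\Omega$ and a symmetric matrix $K\in\mathbb R^{\Omega\times\Omega}$ such that:*

*(a) $\sum_fw_f\le d+\eta|\Omega|$.*

*(b) $|K_{fh}|\le1$ for all $f,h$, and $\sum_hK_{fh}^2\le1/\eta$ for all $f$.*

*(c) $x_f/w_f=\sum_hK_{fh}x_h$ for all $x\in\mathcal V$ and $f\in\Omega$.*

*Proof.* If $\mathcal V=\{0\}$, take $w_f=\eta$ and $K=0$. Otherwise let $d'=\dim\mathcal V$, and write $\mathcal V=\{(\langle v_f,u\rangle)_f\mid u\in\mathbb R^{d'}\}$, where the vectors $v_f$ span $\mathbb R^{d'}$. Define
$$M(w)=\sum_f\frac{v_fv_f^\intercal}{w_f},\qquad\varphi(w)=\log\det M(w)+\sum_fw_f.$$
Since $\varphi(w)\ge\log\det M(\mathbf 1)-d'\log\|w\|_\infty+\|w\|_\infty$, the function $\varphi$ attains its minimum on $[\eta,\infty)^\Omega$. At a minimizer $w$, put
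$$K_{fh}=\frac{v_f^\intercal M(w)^{-1}v_h}{w_fw_h}.$$
We have $\partial\varphi/\partial w_f=1-K_{ff}$. Hence $K_{ff}\le1$, with equality whenever $w_f>\eta$. Together with $\sum_fw_fK_{ff}=d'$, this proves (a).

The matrix $K$ is positive semidefinite, so $|K_{fh}|\le1$. The definition of $M(w)$ gives $\sum_hw_hK_{fh}^2=K_{ff}\le1$, which completes (b). It also gives $\sum_hK_{fh}v_h=v_f/w_f$, which proves (c). □

The floor ensures that each row of $K$ has few large entries. This lets us bound several coordinates together at almost the same cost as one.

**Corollary 1.** *Let $k\ge2$ and $\eta=k^{-1/2}$ in Lemma 2. There is a graph on $\Omega$ of maximum degree at most $k^9$ such that every independent set $\{f_1,\dots,f_k\}$ satisfies*
$$\sum_{s=1}^k\frac{x_{f_s}}{w_{f_s}}\le\Big(1+\frac1k\Big)\|x\|_1,\qquad\forall x\in\mathcal V.$$

*Proof.* Join distinct $f,f'$ if $|K_{fh}|>k^{-2}$ and $|K_{f'h}|>k^{-2}$ for some $h$. By Lemma 2(b) and symmetry, each row and each column of $K$ has at most $k^4/\eta$ entries of this size. The degree is thus at most $k^8/\eta^2=k^9$.

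For an independent set and any $h$, at most one of the numbers $|K_{f_sh}|$ exceeds $k^{-2}$. Hence $|\sum_sK_{f_sh}|\le1+1/k$, and Lemma 2(c) gives the claim. □

### 4.3 A Hard System

We construct a system that contains many overlapping copies of Example 1. They are arranged so that almost every entry of the slope is an essential purchase in some copy.

Fix $k\ge2$, and let $m,n\to\infty$ with $\log m=o(n)$. All prices are $1$, and every resource observes every demand.

**Resources and tags.** Let $D=\lfloor m/\binom{k^2}{k-1}\rfloor$. There is a resource $(J,\nu)$ for every $(k-1)$-element set $J\subseteq[k^2]$ and every $\nu\in[D]$. The number of these resources is $m'=(1-o(1))m$. The other $m-m'$ resources have zero columns.

A *tag* is a pair $\beta=(C,\nu)$, where $C\subseteq[k^2]$ has $k$ elements and $\nu\in[D]$. Its *members* are the $k$ resources
$$j(\beta,s)=(C\setminus\{s\},\nu),\qquad s\in C.$$
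Each resource $(J,\nu)$ is a member of $k^2-k+1$ tags, so there are at most $km$ tags.

**Signature demands.** Put $\ell=\lceil\log_2(km)\rceil$ and $\kappa=4^{k^3}$. A word in $[\kappa]^\ell$ agrees in more than $\ell/k^3$ positions with at most
$$2^\ell\kappa^{\ell-\ell/k^3}=2^{-\ell}\kappa^\ell$$
words. The greedy Gilbert–Varshamov argument therefore yields $2^\ell\ge km$ words with pairwise agreement at most $\ell/k^3$. Assign a different one to each tag.

Introduce $\ell\kappa=o(n)$ demands indexed by $[\ell]\times[\kappa]$. The *signature* $Z_\beta$ of a tag is the graph of its word. It consists of $\ell$ demands, and two signatures share at most $\ell/k^3$ demands.

**Ordinary demands.** Introduce $k^2$ classes of $N=\lfloor(n-\ell\kappa)/k^2\rfloor$ further demands each. Then $k^2N=(1-o(1))n$.

**Coverage.** Resource $(J,\nu)$ covers, with coefficient $1$, all ordinary demands in classes outside $J$. It also covers, with coefficient $1$, the union of the signatures of the tags to which it belongs. All other coefficients are $0$.

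Add unused demands to reach a total of $n$, and let an arbitrary resource $(J,\nu)$ cover, with coefficient $1$, any row that is still zero. These rows will carry no demand.

A resource that is not a member of $\beta$ covers at most $k^2\cdot\ell/k^3=\ell/k$ demands of $Z_\beta$. Averaging the constraints over $Z_\beta$ shows that every $y\ge0$ with $Ay\ge\mathbf 1_{Z_\beta}$ satisfies

$$\sum_{s\in C}y_{j(\beta,s)}+\frac1k\|y\|_1\ge1. \tag{6}$$

### 4.4 The Linear Rate Is Optimal

**Theorem 6.** *Let $m,n\to\infty$ with $\log m=o(n)$ and $d/(mn)\to\delta\in[0,1]$. Then*
$$\liminf\rho(n,m,d)\ge\frac2{1+2\delta}.$$
*This holds already for $0$-$1$ matrices $A$, unit prices, full observation, $b=c=0$, and uncertainty sets that are products of a simplex and a box.*

*Proof.* Fix $k\ge2$, put $\eta=k^{-1/2}$, and use the system of Section 4.3. Let $T$ be any basis with $|T|\le d$. All size thresholds below are independent of $T$.

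Let $\Omega$ be the set of entries $(j,i)$ for which $i$ is an ordinary demand. Let $\mathcal V$ be the restriction of $\operatorname{span}T$ to $\Omega$, and apply Lemma 2 and Corollary 1. For large $m$ and $n$, the total weight is at most $(\delta+2\eta)mn$.

*Step 1: choosing entries of small weight.* For a tag $\beta=(C,\nu)$ and $s\in C$, the *cell* of $(\beta,s)$ consists of the $N$ entries $(j(\beta,s),i)$ with $i$ in class $s$. Cells are disjoint, because an entry $((J,\nu),i)$ determines $s$ and $C=J\cup\{s\}$. For large $m$ and $n$, the total number of entries in cells is
$$m'(k^2-k+1)N\ge(1-1/k)mn.$$
Hence the $k$ cells of some tag $\beta=(C,\nu)$ have average entry weight at most
$$\omega:=\frac{\delta+2\eta}{1-1/k}.$$
Fix this tag, and write $j_s=j(\beta,s)$. Let $\omega_s$ be the average weight in the cell of $(\beta,s)$, so that $\sum_{s\in C}\omega_s\le k\omega$.

By Markov's inequality, at least $N/(k+1)$ entries of that cell have weight at most $(1+1/k)\omega_s$. Once $N/(k+1)>k^{10}$, we can greedily choose one such entry $f_s=(j_s,i_s)$ from each cell so that the chosen entries form an independent set. Their weights sum to at most $(k+1)\omega$. By the Cauchy–Schwarz inequality,

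$$\sum_{s\in C}\frac1{w_{f_s}}\ge\frac{k^2}{(k+1)\omega}. \tag{7}$$

*Step 2: the environment.* Take $b=c=0$. Let $\Xi$ consist of all $\xi\ge0$ such that

- $\sum_{s\in C}\xi_{i_s}\le1$;
- $\xi_i\le1/k$ for every other ordinary demand;
- $\xi_i\le1$ for $i\in Z_\beta$;
- $\xi_i=0$ for all remaining demands.

Consider the affine policy
$$y_{j_s}=\xi_{i_s}+\frac1k\Big(1-\sum_{t\in C}\xi_{i_t}\Big),\qquad s\in C.$$
It costs $1$ and covers the demands $i_s$ and the signature $Z_\beta$. To cover the other ordinary demands, add $1/k$ units of each of two resources whose sets $J$ are disjoint. Thus

$$z_{\mathcal F}\le1+2/k. \tag{8}$$

*Step 3: a cheap policy has large chosen entries.* Let $y(\xi)=p_0+P\xi$ with $P\in\operatorname{span}T$ be feasible with cost $z$. Put
$$y^0=y(\mathbf 1_{Z_\beta}),\qquad y^s=y(\mathbf 1_{Z_\beta}+e_{i_s})\quad(s\in C).$$
The vector $y^s$ satisfies (6) and covers one unit of demand $i_s$. Among the members of $\beta$, only $j_s$ covers class $s$. Adding the two inequalities therefore gives
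$$(1+1/k)\|y^s\|_1+y^s_{j_s}\ge2.$$
With $\gamma=2-(1+1/k)z$, it follows that $P_{f_s}=y^s_{j_s}-y^0_{j_s}\ge\gamma-y^0_{j_s}$. Since $\|y^0\|_1\le z$ and all weights are at least $k^{-1/2}$,

$$\sum_{s\in C}\frac{P_{f_s}}{w_{f_s}}\ge\gamma\sum_{s\in C}\frac1{w_{f_s}}-\sqrt k\,z. \tag{9}$$

*Step 4: the basis keeps these entries small.* The vector that equals $1/k$ on all ordinary demands and $0$ elsewhere belongs to $\Xi$. Lemma 1(a) at this scenario gives $\sum_{f\in\Omega}|P_f|\le2kz$. By Corollary 1,

$$\sum_{s\in C}\frac{P_{f_s}}{w_{f_s}}\le2(k+1)z. \tag{10}$$

Combining (7), (9), and (10), we obtain
$$2-\Big(1+\frac1k\Big)z\le\frac{(2k+2+\sqrt k)(k+1)}{k^2}\,\omega z.$$
Together with (8), this shows that
$$\liminf\rho(n,m,d)\ge\frac{2}{(1+2/k)\,\alpha_k},\qquad\alpha_k=1+\frac1k+\frac{(2k+2+\sqrt k)(k+1)}{k^2}\,\omega.$$
The bound holds for every fixed $k$. As $k\to\infty$, we have $\omega\to\delta$ and $\alpha_k\to1+2\delta$. □

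This completes the proof of Theorem 1. It also determines the size needed for any fixed improvement on the factor two.

**Corollary 2.** *Fix $\tau\ge2$ and $\varepsilon\in(0,1]$. Let $d_\varepsilon$ be the least $d$ with $\rho(n,m,d)\le2-\varepsilon$. As $m,n\to\infty$ with $\log m=o(n)$,*
$$\big(\varepsilon/4-o(1)\big)\,mn\le d_\varepsilon\le\big(3\varepsilon+o(1)\big)\,mn.$$

*Proof.* We always have $d_\varepsilon\le mn$. By Theorem 6, every limit point $\delta$ of $d_\varepsilon/(mn)$ satisfies $2-4\delta\le2-\varepsilon$, which gives the lower bound. The upper bound is immediate if $\varepsilon\ge1/3$. Otherwise, Theorem 1(iii) shows that $\lceil\delta mn\rceil$ matrices eventually suffice for every $\delta\in(3\varepsilon,1]$. □

In this regime, Algorithm 1 therefore has an asymptotically optimal worst-case guarantee among all constructions that use $o(mn)$ matrices, whatever their running time.

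## 5 Conclusion

We determined how the worst-case quality of an information basis depends on its size when the basis must serve all down-closed convex uncertainty sets of a covering system. The natural size is one matrix per uncertain demand. Below that size, general bases improve quadratically on entry-wise sparsity, but the ratio grows as the square root of the number of missing matrices. Above it, in the asymptotic regime of Theorem 1(iii), the ratio falls from $2$ only in proportion to the fraction of the full policy space that is used.

The lower bounds are worst-case statements, and the system in Section 4.3 is very large even for moderate $k$. Particular systems, or narrower families of uncertainty sets, may admit much better bases. It remains open to find the exact constant in $2-\Theta(\delta)$, which our bounds place between $1/3$ and $4$. It also remains open to determine the trade-off when one uncertain parameter enters many covering constraints, as in inventory models with cumulative demand.
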